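# The Limits of Optimizing the Noise: from Asymptotic Variance to Exact Error Exponents in Noise-Contrastive Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-Contrastive Estimation (NCE) fits an energy-based model by classifying data against noise. Chehab, Gramfort and Hyvärinen optimized the noise for a fixed sample budget. They found that the optimum differs from the data distribution, but lowers the asymptotic variance only modestly. We determine how far the method can be improved when the criterion is the probability of an error of fixed size.

When only the normalization constant is unknown, NCE is exactly Neyman–Pearson optimal at every sample size. When a log-linear energy is also unknown, we obtain the exact error exponent of NCE from a finite-sample bound without moment assumptions. No consistent estimator that integrates by sampling alone has a larger exponent. We then find the largest possible gain from optimizing the noise. It is an explicit function of the tolerated error $R$ in log-density, which starts at $4$ and grows like $2Re^R$. Yet no noise brings the failure probability below $2^{-T-o(T)}$ with $T$ samples. For continuous features and large errors, the data distribution at a noise proportion of 50% reaches this limit.

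## 1 Introduction

Many self-supervised methods learn by telling data apart from artificial noise. In Noise-Contrastive Estimation (Gutmann and Hyvärinen, 2012), the classifier is built from an unnormalized model, so training it estimates that model. The design of the classification task then becomes a statistical question.

Chehab, Gramfort and Hyvärinen (2023), henceforth CGH, posed this question for a fixed budget of $T$ points, data and noise together. They showed that the variance-minimizing noise is generally not the data distribution. They also cautioned that the benefit can be small. Indeed, a balanced task whose noise is the data distribution already has only four times the asymptotic variance of maximum likelihood on $T$ data points.

The variance describes errors of order $T^{-1/2}$. A user who wants a prescribed accuracy with high confidence needs a different quantity: the exponential rate at which the probability of missing that accuracy decays. This *error exponent* is inversely proportional to the budget required. We compute it for log-linear energies and use it to establish the following limits.

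- **The estimator cannot be improved.** For a given noise, NCE has the best exponent among consistent estimators that learn about integrals only from the two samples.
- **The noise can matter much more than the variance suggests.** The largest gain over the data distribution is an explicit, unbounded function of the accuracy. The noise derived by CGH itself achieves unbounded gains.
- **There is a ceiling of one bit per sample.** For a bounded error tolerance, no noise yields an exponent above $\log 2$. For continuous features and large errors, the conventional choice of noise is optimal.

Section 2 sets up the problem. Section 3 treats the normalization constant alone, and Section 4 contains the main results on the full model. Section 5 gives examples, and Section 6 discusses limitations and earlier work. Proofs are in the appendix.

## 2 Background on Noise-Contrastive Estimation

### 2.1 Model and Estimator

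Let $\mu$ be a base measure, $f>0$ a known function and $S$ a known feature map into $\mathbb R^d$. The unnormalized model is
$$p_\beta(x)=f(x)\,e^{\theta\cdot S(x)-c},\qquad \beta=(\theta,c)\in\mathbb R^d\times\mathbb R .$$
The data density is $p_d=p_{\beta^*}$ and the noise density is $p_n>0$. We write $P=p_d\mu$ and $Q=p_n\mu$. We assume identifiability: $\delta\cdot S$ is not $P$-a.s. constant for any $\delta\ne0$.

We draw $T_d\geq1$ points from $P$ with label $y=1$ and $T_n\geq1$ points from $Q$ with label $y=0$, all independently. Their joint law is $\mathbb P$. Put $T=T_d+T_n$, $\nu=T_n/T_d$ and $\pi=T_d/T$. With $\sigma$ the sigmoid, the classifier is
$$s_\beta(x)=\sigma\Big(\log\frac{p_\beta(x)}{\nu p_n(x)}\Big),\qquad s_\beta(y|x)=s_\beta(x)^y\,(1-s_\beta(x))^{1-y}.$$
The NCE estimator $\hat\beta=(\hat\theta,\hat c)$ is any maximizer of $\prod_i s_\beta(y_i|x_i)$ over $\Theta\times\mathbb R$. Here $\Theta$ is a compact convex set containing $\theta^*$, whose only role is to make a maximizer exist. In asymptotic statements, $\nu$ is fixed and $\Theta$ is the ball of radius $T$ about the origin.

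### 2.2 Competing Estimators

NCE is used when integrals against $\mu$ cannot be computed. Following Kong et al. (2003), we express this by letting an estimator know the functions $f,S,p_n$, but not the measure $\mu$.

An **instance** with parameter $\beta$ is a pair of probability laws $(P',Q')$ with $dP'/dQ'=p_\beta/p_n$. These are the data and noise laws for the base measure $Q'/p_n$. In particular, for $h\ge0$ and $\delta\in\mathbb R^d$,
$$Q'\propto hQ,\qquad P'\propto h\,e^{\delta\cdot S}P \tag{1}$$
is an instance with $\theta=\theta^*+\delta$, whenever both laws can be normalized.

An **estimator** is any function of the labelled sample. It is **consistent** if it converges in probability to the correct value on every instance for which $dP'/dP$ and $dQ'/dQ$ are positive and bounded.

One may equally keep $\mu$ fixed and regard (1) as multiplying $f$ and $p_n$ by a common function. Our lower bounds therefore cover methods that see a point only through $S$ and $f/p_n$. These include the Bregman family studied by CGH, importance sampling and Monte Carlo maximum likelihood.

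### 2.3 Measuring the Error at Fixed Accuracy

Let $K\subsetneq\mathbb R^d$ be an open convex set containing $\theta^*$. An estimator fails when its output is outside $K$. Define
$$J(P',Q')=\pi\,\mathrm{KL}(P'\|P)+(1-\pi)\,\mathrm{KL}(Q'\|Q).$$
Let $\mathcal E(\theta;p_n,\nu)$ be the infimum of $J$ over instances with energy parameter $\theta$, and put
$$\mathcal E_K(p_n,\nu)=\inf_{\theta\notin K}\mathcal E(\theta;p_n,\nu). \tag{2}$$
This is the divergence per sample of the closest problem whose correct answer lies outside $K$. We will show that it is exactly the error exponent of NCE.

## 3 Theoretical Results for the Normalization Constant

Take $d=0$, so that only $c^*=\log\int f\,d\mu$ is unknown, and write $\ell=\log(f/p_n)$. NCE is then the estimator of Bennett (1976) and Meng and Wong (1996). CGH express its asymptotic variance through a harmonic divergence, and note the absence of a Cramér–Rao baseline for this parameter.

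We use a finite-sample baseline, in which the competitor is told that the truth is one of two instances:
$$\alpha^*(\varepsilon)=\sup_{(P',Q')}\ \inf_{\tilde c}\ \max\big\{\mathbb P(|\tilde c-c^*|\ge\varepsilon),\ \mathbb P'(|\tilde c-c'|\ge\varepsilon)\big\}.$$
Here $c'$ and $\mathbb P'$ are the parameter and sample law of $(P',Q')$.

**Theorem 1 (Optimality at every sample size).** *For all $T_d,T_n\ge1$:*

*(a) Let $t>c^*$. If $t\ge\operatorname{ess\,sup}\ell$, then $\mathbb P(\hat c>t)=0$. Otherwise there is an instance with $c'>t$ such that, for every estimator $\tilde c$,*
$$\mathbb P(\tilde c>t)<\mathbb P(\hat c>t)\quad\Longrightarrow\quad\mathbb P'(\tilde c\le t)>\mathbb P'(\hat c\le t).$$
*The mirror statement holds for $t<c^*$.*

*(b) For every $\varepsilon>0$,*
$$\mathbb P(|\hat c-c^*|>2\varepsilon)\le4\,\alpha^*(\varepsilon).$$

By (a), an estimator that overshoots less often than NCE on one problem must undershoot more often on another. By (b), NCE is within a factor two in accuracy and four in failure probability of the informed competitor, using the same samples. Neither statement needs a lower bound on the overlap of data and noise. The proof is in Appendix A.

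The three other estimators tabulated by CGH behave differently. For $P=\mathcal N(1,1)$ and $Q=\mathcal N(0,1)$, one point of size $O(\log T)$ can move importance sampling, its reverse, or the Hellinger estimator by any fixed amount. Each therefore fails with probability at least $e^{-O(\log^2T)}$. NCE fails with exponentially small probability, by Hoeffding's inequality applied to the sum $W$ of Appendix A.

## 4 Theoretical Results for Log-Linear Models

From now on $d\ge1$. We first optimize over estimators for a given noise, and then over the noise.

### 4.1 Optimizing the Estimator

**Theorem 2 (Exact error exponent).**

*(a) If $m=\min(T_d,T_n)>d+2$, then*
$$\mathbb P(\hat\theta\notin K)\le(3T)^{2d+3}\exp\Big[-\Big(1-\frac{d+2}{m}\Big)\,T\,\mathcal E_K(p_n,\nu)\Big].$$

*(b) Every consistent estimator $\tilde\theta$ satisfies*
$$\liminf_{T\to\infty}\frac1T\log\mathbb P(\tilde\theta\notin K)\ge-\mathcal E_K(p_n,\nu).$$

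*(c) NCE is consistent, and $\frac1T\log\mathbb P(\hat\theta\notin K)\to-\mathcal E_K(p_n,\nu)$.*

The prefactor in (a) depends only on $T$ and $d$. The features need no moments, the density ratio need not be bounded, and the size of $\Theta$ does not appear. A single estimator is optimal for all sets $K$ at once. The proof is in Appendix B.

### 4.2 Optimizing the Noise

By Theorem 2, any further gain must come from $p_n$ and $\nu$. We measure it against the conventional design $p_n=p_d$, $\nu=1$. Define
$$\varphi(t)=te^t-e^t+1,\qquad \chi(t)=1-\cosh(t/2)\,e^{-(t/2)\tanh(t/2)},\qquad G(R)=\frac{\varphi(R)}{\chi(R)} .$$
Let $P_\theta$ be the normalized model law at $\theta$, for the true base measure.

**Theorem 3 (Largest gain over the data distribution).** *Suppose that, for each $\theta\in\partial K$, the log-density error $(\theta-\theta^*)\cdot S$ takes values in an interval of length $R$. Then, for every $p_n$ and $\nu$,*
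$$\mathcal E_K(p_n,\nu)\ \le\ \inf_{\theta\in\partial K}\mathrm{KL}(P_\theta\|P)\ \le\ G(R)\,\mathcal E_K(p_d,1).$$
*For each $R>0$, the supremum of $\mathcal E_K(p_n,\nu)/\mathcal E_K(p_d,1)$ over all such models, sets and designs is exactly $G(R)$.*

| Tolerated error $R$ | $\to0$ | $1$ | $3$ | $5$ | $\to\infty$ |
|---|---|---|---|---|---|
| Largest gain $G(R)$ | $4$ | $\approx9.5$ | $\approx104$ | $\approx1240$ | $\sim2Re^R$ |

The factor four of the variance analysis is the endpoint $R\to0$ of this curve. The middle term in the theorem is Bahadur's (1960) bound for $T$ data points and a known base measure. Thus $G(R)$ also limits what exact maximum likelihood could gain. In the extreme case, choosing the noise recovers all of that gain.

The large gains we construct occur when both exponents are small. The exponent itself has a universal ceiling.

**Theorem 4 (One bit per sample).** *If $K$ is bounded, then for every $p_n$ and $\nu$,*
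$$\mathcal E_K(p_n,\nu)\le\log2 .$$
*Hence every consistent estimator fails with probability at least $2^{-T-o(T)}$.*

*Conversely, suppose the law of $S$ under $P$ gives no mass to any affine hyperplane. Let $K_r$ be the open ball of radius $r$ about $\theta^*$. Then*
$$\lim_{r\to\infty}\mathcal E_{K_r}(p_d,1)=\log2 .$$

For a fixed model with such features, the gain from optimizing the noise therefore tends to one as the error grows. The event behind the ceiling is that a hyperplane in feature space separates the data sample from the noise sample. This gives a precise sense in which the hardest classification task is a best one. Theorems 3 and 4 are proved in Appendices C and D.

## 5 Examples

CGH's Theorem 1 gives the variance-optimal noise in the all-noise limit. For our model it is
$$p_n^{\mathrm{CGH}}\propto p_d\,\|I^{-1}\psi\|,\qquad \psi=(S,-1),\quad I=\mathbb E_P[\psi\psi^\top].$$
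At fixed accuracy, this noise can be much better than the data distribution, or strictly worse.

**A rare feature.** Let $\rho$ be either the point mass at $1$ or the uniform law on $\{-1,1\}$. On $\{0\}\cup\operatorname{supp}\rho$, take $S(x)=x$ and $\theta^*=0$. Under $P$, draw $x$ from $\rho$ with probability $\eta$, and set $x=0$ otherwise.

**Proposition 5.** *Fix $\theta\neq0$, and let $\nu\to0$ with $\eta=\nu^2$. If the noise gives each point mass at least $1/5$, then*
$$\mathcal E(\theta;p_d,1)\le\eta\,(\chi(\theta)+o(1)),\qquad \mathcal E(\theta;p_n,\nu)\ge\eta\,(\mathbb E_\rho\,\varphi(\theta x)-o(1)).$$

The point mass, with uniform noise and $K=(-\infty,R)$, gives the sharpness in Theorem 3.

Now take the symmetric $\rho$ and $K=(-r,r)$. Here $I=\operatorname{diag}(\eta,1)$, so $p_n^{\mathrm{CGH}}$ tends to $(\frac14,\frac12,\frac14)$ and the proposition applies to it. Its limiting gain is at least
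$$\frac{\varphi(r)+\varphi(-r)}{2\chi(r)}\sim re^r\qquad(r\to\infty).$$
At $r=3$, the conventional design needs over fifty times as many samples in the high-confidence limit.

**Gaussian mean.** Let $P=\mathcal N(0,1)$ and $S(x)=x$. The mean of $T$ data points has exponent $r^2/2$ for $K_r$. By Theorem 4, even the best noise loses an unbounded factor against it as $r\to\infty$.

In this model $p_n^{\mathrm{CGH}}\propto p_d\sqrt{1+x^2}$. Appendix D shows that $\sup_r\mathcal E_{K_r}(p_n^{\mathrm{CGH}},1)<\log2$. In a balanced task, the data distribution is thus strictly better for all sufficiently large $r$.

## 6 Discussion

### 6.1 Limitations

We assume a well-specified log-linear model with unconstrained $\theta$, and one noise distribution sampled independently of the data. The bounds of Theorems 1, 2 and 4 do not cover methods that exploit the base measure, such as score matching or control variates with known integrals. The prefactor in Theorem 2 is not optimized. Finally, Theorem 3 determines the largest gain over all models. It does not give the best noise for each model at intermediate accuracy.

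### 6.2 Further related work

**Optimality in variance.** The logistic loss minimizes the asymptotic variance within large classes of estimating equations (Meng and Wong, 1996; Qin, 1998; Uehara et al., 2018). Riou-Durand and Chopin (2018) show that it dominates Monte Carlo maximum likelihood. These results concern errors of order $T^{-1/2}$.

**Finite samples.** The closest work to Section 3 is Micaletto (2026). It reduces the event $\{\hat c\le t\}$ to the sign of a sum of bounded terms, derives Bernstein bounds, and gives lower bounds of the same order on a neighbouring problem. We use the same reduction. Our exact comparisons come from treating that sum as a Neyman–Pearson statistic, an idea used by Huber (1968) for robust location estimates. The two-point baseline follows Donoho and Liu (1991).

For vector parameters, Ryu et al. (2025) give convergence rates for NCE in bounded exponential families. Chardon et al. (2024) analyze logistic regression up to constant or logarithmic factors, under conditions on the design. We know of no earlier exact exponent for NCE, nor of earlier versions of Theorems 3 and 4.

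**Large deviations.** Theorem 2(b) is Bahadur's change of measure. Kester and Kallenberg (1986) showed that maximum likelihood attains Bahadur's bound in convex exponential families. Theorem 2(a) is a non-asymptotic counterpart with an arbitrary unknown base measure. Its proof combines sample compression (Littlestone and Warmuth, 1986), summation over labels (Shtarkov, 1987) and an entropy argument of Csiszár (1984). The role of separation in Theorem 4 echoes Cover (1965) and Wagner and Welzl (2001).

## 7 Conclusion

We measured NCE by its probability of missing a fixed accuracy with a fixed budget. For log-linear energies, logistic NCE attains the best exponent available from its two samples, so the remaining freedom lies in the noise. Optimizing the noise gains at most $G(R)$, this factor is sharp, and the exponent for a bounded tolerance never exceeds $\log2$. The conclusion of CGH that the gain is modest holds for small log-density errors, but can fail by an arbitrarily large factor when features are rare.

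## References

- R. R. Bahadur (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* 22.
- C. H. Bennett (1976). Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.* 22.
- H. Chardon, M. Lerasle and J. Mourtada (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
- O. Chehab, A. Gramfort and A. Hyvärinen (2023). Optimizing the noise in self-supervised learning: from importance sampling to noise-contrastive estimation. arXiv:2301.09696.
- T. M. Cover (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14.
- I. Csiszár (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12.
- D. L. Donoho and R. C. Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
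- M. U. Gutmann and A. Hyvärinen (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR* 13.
- P. J. Huber (1968). Robust confidence limits. *Z. Wahrsch. Verw. Gebiete* 10.
- A. D. M. Kester and W. C. M. Kallenberg (1986). Large deviations of estimators. *Ann. Statist.* 14.
- A. Kong, P. McCullagh, X.-L. Meng, D. Nicolae and Z. Tan (2003). A theory of statistical models for Monte Carlo integration. *JRSS B* 65.
- N. Littlestone and M. Warmuth (1986). Relating data compression and learnability. Manuscript.
- X.-L. Meng and W. H. Wong (1996). Simulating ratios of normalizing constants via a simple identity. *Statist. Sinica* 6.
- G. Micaletto (2026). Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.
- J. Qin (1998). Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika* 85.
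- L. Riou-Durand and N. Chopin (2018). Noise contrastive estimation: asymptotics, comparison with MC-MLE. arXiv:1801.10381.
- J. J. Ryu, A. Shah and G. W. Wornell (2025). A unified view on learning unnormalized distributions via noise-contrastive estimation. *ICML*; arXiv:2409.18209.
- Yu. M. Shtarkov (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* 23.
- M. Uehara, T. Matsuda and F. Komaki (2018). Analysis of noise contrastive estimation from the perspective of asymptotic variance. arXiv:1808.07983.
- U. Wagner and E. Welzl (2001). A continuous analogue of the upper bound theorem. *Discrete Comput. Geom.* 26.

## Appendix A. The Normalization Constant

We prove Theorem 1 for the upper tail. Exchanging data and noise gives the lower tail.

**1. The event as a sum.** The estimator is the unique solution of $\sum_is_c(x_i)=T_d$, whose left side decreases strictly in $c$. Hence
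$$\{\hat c>t\}=\{W>0\},\qquad W=\sum_{i=1}^Ts_t(x_i)-T_d .$$
If $\ell\le t$ a.s., then $s_t\le\pi$ and $W\le0$. Assume from now on that $c^*<t<\operatorname{ess\,sup}\ell$.

**2. The sum as a likelihood ratio.** For $\lambda\ge0$, let $P_\lambda\propto e^{\lambda s_t}P$ and $Q_\lambda\propto e^{\lambda s_t}Q$. This is an instance with parameter
$$c_\lambda=\log\mathbb E_{Q_\lambda}e^\ell=c^*+\log\frac{\mathbb E_Pe^{\lambda s_t}}{\mathbb E_Qe^{\lambda s_t}} .$$
This parameter is continuous in $\lambda$, and $c_0=c^*$. Since $s_t$ is strictly increasing in $\ell$, we have $Q_\lambda(\ell>a)\to1$ as $\lambda\to\infty$, for each $a<\operatorname{ess\,sup}\ell$. So $c_\lambda>t$ for large $\lambda$. For a constant $C_\lambda>0$, the sample laws satisfy
$$d\mathbb P_\lambda/d\mathbb P=C_\lambda e^{\lambda W}.$$

**3. Part (a).** Choose $\lambda$ with $c_\lambda>t$. Pointwise, $(e^{\lambda W}-1)(\mathbf 1_{W>0}-\mathbf 1_{\tilde c>t})\ge0$. Multiplying by $C_\lambda$ and integrating gives
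$$\mathbb P_\lambda(\tilde c\le t)-\mathbb P_\lambda(\hat c\le t)\ \ge\ C_\lambda\big[\mathbb P(\hat c>t)-\mathbb P(\tilde c>t)\big].$$

**4. Part (b).** Take $t=c^*+2\varepsilon$ and choose $\lambda$ with $c_\lambda=t$. Then $s_t\cdot(\pi P_\lambda+(1-\pi)Q_\lambda)=\pi P_\lambda$, so $W$ has mean zero under $\mathbb P_\lambda$. It follows that $\log C_\lambda=\mathrm{KL}(\mathbb P_\lambda\|\mathbb P)\ge0$. Thus $d\mathbb P_\lambda/d\mathbb P\ge1$ on $\{\hat c>t\}$.

For any estimator $\tilde c$, put $A=\{|\tilde c-c^*|<\varepsilon\}$. Then
$$\mathbb P(\hat c>t)\le\mathbb P(A^c)+\mathbb P_\lambda(A)\le\mathbb P(|\tilde c-c^*|\ge\varepsilon)+\mathbb P_\lambda(|\tilde c-t|\ge\varepsilon).$$
The infimum of the right side over $\tilde c$ is at most $2\alpha^*(\varepsilon)$. Adding the two tails completes the proof. ∎

## Appendix B. The Error Exponent

Write $s_*=s_{\beta^*}$ and $M=\pi P+(1-\pi)Q$, and define
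$$\Delta_\beta=(\theta-\theta^*)\cdot S-(c-c^*),\qquad k_\beta(x)=\mathrm{KL}\big(\mathrm{Ber}(s_\beta(x))\,\|\,\mathrm{Ber}(s_*(x))\big).$$
The log-ratio of $s_\beta(y|x)$ to $s_*(y|x)$ is affine in $y$, with slope $\Delta_\beta(x)$. Subtracting its mean under $s_\beta$ gives
$$\log\frac{s_\beta(y|x)}{s_*(y|x)}=k_\beta(x)+\Delta_\beta(x)\,(y-s_\beta(x)). \tag{3}$$

For any law $M'$, put $\pi'=\int s_\beta\,dM'$, $P'=s_\beta M'/\pi'$ and $Q'=(1-s_\beta)M'/(1-\pi')$. Then $(P',Q')$ is an instance with the same $\theta$ as $\beta$. Applying the chain rule to the law of $(x,y)$ in both orders gives
$$\mathrm{KL}(M'\|M)+\int k_\beta\,dM'=\mathrm{KL}(\mathrm{Ber}(\pi')\|\mathrm{Ber}(\pi))+\pi'\mathrm{KL}(P'\|P)+(1-\pi')\mathrm{KL}(Q'\|Q). \tag{4}$$

### B.1 Proof of Theorem 2(a)

We replace $\hat\beta$ by a parameter determined by at most $D=d+1$ sample points, and then integrate over the other points.

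**1. Randomizing the labels.** Let $(x_i,y_i)$ be i.i.d., with $x_i\sim M$ and $y_i|x_i\sim\mathrm{Ber}(s_*(x_i))$. Since $T_d$ is a mode of $\mathrm{Bin}(T,\pi)$, the event $\sum_iy_i=T_d$ has probability at least $1/(T+1)$. Conditioning on it gives the original sample, up to order.

Let $\mathcal A_B$ be the event that $\sum_iy_i=T_d$ and some maximizer $\hat\beta\in[-B,B]^D$ has $\hat\theta\notin K$. These events increase with $B$, so
$$\mathbb P(\hat\theta\notin K)\le(T+1)\sup_B\Pr(\mathcal A_B).$$

**2. Using optimality.** On $\mathcal A_B$, optimality in $c$ gives $\sum_is_{\hat\beta}(x_i)=T_d$. Optimality along the segment from $\beta^*$ to $\hat\beta$ gives $\sum_i\Delta_{\hat\beta}(x_i)(y_i-s_{\hat\beta}(x_i))\ge0$. By (3),
$$\prod_is_*(y_i|x_i)\le\prod_is_{\hat\beta}(y_i|x_i)\,e^{-k_{\hat\beta}(x_i)} . \tag{5}$$

**3. Cutting the parameter space.** For fixed $x$, both $s_\beta(x)$ and $k_\beta(x)$ depend on $\beta$ only through the nonconstant affine function $\Delta=\Delta_\beta(x)$. The first is strictly increasing in $\Delta$. The second is bounded and has derivative $\Delta\, s_\beta(1-s_\beta)$, so it is strictly monotone on each side of zero.

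Attach to each index $i$ the following weighted sets of parameters, each of which is a hyperplane or empty:

- $\{\beta:s_\beta(x_i)=j/T\}$ for $1\le j<T$, with weight $1$;
- $\{\beta:k_\beta(x_i)=j/T,\ \pm\Delta_\beta(x_i)>0\}$ for $j\ge1$ and each sign, with weight $e^{-j/T}$.

Add the $2D$ hyperplanes bounding the box, each with weight $1$. The names and weights of all these sets do not depend on the sample. Since $\sum_{j\ge1}e^{-j/T}\le T$ and $T\ge2D$, their total weight is at most $T(3T-1)+2D\le3T^2$.

For a given sample, only finitely many of the sets are nonempty. They cut the box into closed polytopes. On each polytope, every $s_\beta(x_i)$ and every $k_\beta(x_i)$ varies by at most $1/T$.

**4. Passing to a vertex.** On $\mathcal A_B$, take a polytope containing $\hat\beta$. Since $K\times\mathbb R$ is convex, this polytope has a vertex $v\notin K\times\mathbb R$. That vertex is the unique common point of $D$ of the hyperplanes.

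Let $\tau$ be the tuple of their names, $\omega(\tau)$ the product of their weights, and $H$ the set of sample indices they use. Then $v=v_\tau$ depends only on $(x_i)_{i\in H}$. Hyperplanes attached to one index are parallel, so each index occurs at most once. Consequently
$$\prod_{i\in H}e^{-k_v(x_i)}\le\omega(\tau).$$
We also have $|\sum_is_v(x_i)-T_d|\le1$, which implies
$$T_d-D-1\le\sum_{i\notin H}s_v(x_i)\le T_d+1. \tag{6}$$
Replacing $\hat\beta$ by $v$ in (5) yields
$$\prod_is_*(y_i|x_i)\le e\,\omega(\tau)\prod_i\Big(s_v(y_i|x_i)+\frac1T\Big)\prod_{i\notin H}e^{-k_v(x_i)} .$$
Bound the right side by its sum over all eligible $\tau$, and then sum over $y\in\{0,1\}^T$. Since $(1+2/T)^T\le e^2$,
$$\Pr(\mathcal A_B\mid x_1,\dots,x_T)\le e^3\sum_\tau\omega(\tau)\,\mathbf 1\{v_\tau\text{ is defined},\ v_\tau\notin K\times\mathbb R,\ (6)\}\prod_{i\notin H}e^{-k_{v_\tau}(x_i)} . \tag{7}$$

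**5. Integrating the other points.** Fix $\tau$ and condition on $(x_i)_{i\in H}$. This fixes $v$, which we may assume is defined and outside $K\times\mathbb R$. The other $N=T-|H|$ points are i.i.d. with law $M$. Let
$$U=\mathbb E\Big[\mathbf 1\{(6)\}\prod_{i\notin H}e^{-k_v(x_i)}\Big].$$
Suppose $U>0$. The integrand divided by $U$ is the density, relative to $M^{\otimes N}$, of an exchangeable law $\Gamma$. Let $M'$ be its one-point marginal. By superadditivity of divergence from a product measure,
$$-\log U=\mathrm{KL}(\Gamma\|M^{\otimes N})+N\!\int k_v\,dM'\ \ge\ N\Big[\mathrm{KL}(M'\|M)+\int k_v\,dM'\Big].$$
Apply (4) with $\beta=v$. Averaging (6) under $\Gamma$ gives $N\pi'\ge T_d-d-2$ and $N(1-\pi')\ge T_n-d-2$. The resulting instance has $\theta\notin K$, so
$$-\log U\ge\Big(1-\frac{d+2}{m}\Big)T\,J(P',Q')\ge\Big(1-\frac{d+2}{m}\Big)T\,\mathcal E_K .$$

**6. Collecting the factors.** We have $\sum_\tau\omega(\tau)\le(3T^2)^D$. Steps 1 and 5 and inequality (7) prove the claim with prefactor $e^3(T+1)(3T^2)^{d+1}$. This is at most $(3T)^{2d+3}$, because $d\ge1$ and $T\ge8$. ∎

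### B.2 Proof of Theorem 2(b)

Take an instance with $\theta\notin K$ and finite $J$. Put $h=dQ'/dQ$ and $\Delta=\Delta_\beta$, so that $dP'/dP=he^\Delta$.

**1. Regularizing the instance.** Let $h_B=h$ on $\{1/B\le h\le B,\ |\Delta|\le B\}$, and $h_B=e^{-2|\Delta|}/B$ elsewhere. For $u\in[0,1]$, set
$$Q''\propto h_BQ,\qquad P''\propto h_Be^{(1+u)\Delta}P .$$
Both densities are positive and bounded, uniformly in $u$. The energy parameter is $\theta^*+(1+u)(\theta-\theta^*)$. For $u>0$ it lies outside $\overline K$, because $K$ is open and convex and contains $\theta^*$.

At $u=0$, we have $J(P'',Q'')\to J(P',Q')$ as $B\to\infty$. Indeed, dominated convergence applies on the truncation set, and both unnormalized densities are at most $1/B$ elsewhere. For fixed $B$, bounded convergence makes $J$ continuous in $u$. We can thus choose $B$ and $u>0$ with $J(P'',Q'')$ arbitrarily close to $J(P',Q')$.

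**2. Changing the measure.** By consistency, $A=\{\tilde\theta\notin K\}$ has $\mathbb P''(A)\to1$. The data-processing inequality gives
$$T\,J(P'',Q'')=\mathrm{KL}(\mathbb P''\|\mathbb P)\ge\mathbb P''(A)\log\frac1{\mathbb P(A)}-\log2 .$$
Divide by $T$, let $T\to\infty$, and take the infimum over instances. ∎

### B.3 Proof of Theorem 2(c)

We first show that $\mathcal E_K>0$. Otherwise there are instances $(P_j,Q_j)$ with $J\to0$ and $\|\beta_j-\beta^*\|$ bounded away from zero. By Pinsker's inequality and the equivalence of $P$ and $Q$, both $dP_j/dP$ and $dQ_j/dQ$ tend to $1$ in $P$-probability. Hence $\Delta_{\beta_j}\to0$ in probability.

Divide by $\|\beta_j-\beta^*\|$ and pass to a subsequence along which the coefficients converge. This yields $(\delta,b)\ne0$ with $\delta\cdot S=b$ a.s., contradicting identifiability.

Part (a), applied to small balls, now gives $\hat\theta\to\theta^*$ in probability. The same argument applies with any instance equivalent to $(P,Q)$ as the truth. So NCE is consistent, and (a) and (b) together give the limit. ∎

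## Appendix C. The Gain from Optimizing the Noise

### C.1 The inequalities of Theorem 3

**1. Reducing to the boundary.** Take an instance with parameter $\theta^*+\delta$ and finite $J$. For $u\in(0,1]$, let $Q_u\propto(dQ'/dQ)^uQ$ and $P_u\propto(dP'/dP)^uP$. By (1), this instance has parameter $\theta^*+u\delta$.

With $\Lambda(u)=\log\int(dQ'/dQ)^u\,dQ$, we have $\mathrm{KL}(Q_u\|Q)=u\Lambda'(u)-\Lambda(u)$. This has derivative $u\Lambda''(u)\ge0$ on $(0,1)$, and is continuous at $u=1$ by dominated convergence. The same holds for $P_u$. So $\mathcal E$ is nondecreasing along rays from $\theta^*$, and the infimum in (2) may be taken over $\partial K$.

**2. An upper bound for every noise.** Fix $\theta=\theta^*+\delta\in\partial K$ and put $V=\operatorname{Var}_P(\delta\cdot S)$. Taking $h=1$ in (1) gives $\mathcal E(\theta;p_n,\nu)\le\mathrm{KL}(P_\theta\|P)$. The density of $P_{\theta^*+u\delta}$ relative to $P$ is at most $e^{uR}$. Therefore
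$$\mathrm{KL}(P_\theta\|P)=\int_0^1u\operatorname{Var}_{P_{\theta^*+u\delta}}(\delta\cdot S)\,du\le V\int_0^1ue^{uR}\,du=\frac{\varphi(R)}{R^2}\,V .$$

**3. A lower bound for the data distribution.** Let $p_n=p_d$ and $\nu=1$, so that $M=P$ and $s_*=\frac12$. Then $k_\beta=\kappa(\Delta_\beta)$, where
$$\kappa(t)=\tfrac t2\tanh\tfrac t2-\log\cosh\tfrac t2,\qquad\chi=1-e^{-\kappa}.$$
For an instance with parameter $\beta$ and finite $J$, apply (4) to $M'=(P'+Q')/2$. The Gibbs variational inequality gives
$$J(P',Q')=\mathrm{KL}(M'\|P)+\int\kappa(\Delta_\beta)\,dM'\ \ge\ -\log\mathbb E_Pe^{-\kappa(\Delta_\beta)}\ \ge\ \mathbb E_P\,\chi(\Delta_\beta). \tag{8}$$

Now let the energy parameter be the $\theta$ of Step 2. Since $\mathbb E_{Q'}e^{\Delta_\beta}=1$, the closed interval spanned by $\Delta_\beta$ contains zero. Its length is at most $R$, so $|\Delta_\beta|\le R$.

The function $\chi$ is even, and $\chi'(t)/t=\sigma'(t)e^{-\kappa(t)}$ decreases for $t>0$. Hence $\chi(t)/t^2=\int_0^1u\,\frac{\chi'(ut)}{ut}\,du$ also decreases. It follows that
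$$J(P',Q')\ge\frac{\chi(R)}{R^2}\,\mathbb E_P\Delta_\beta^2\ge\frac{\chi(R)}{R^2}\,V .$$
Combining this with Step 2 and minimizing over $\partial K$ proves both inequalities. ∎

### C.2 Proposition 5 and sharpness

For a fixed positive function $g$ with $g(0)=1$, expanding the normalizer shows that the law $P_g\propto gP$ satisfies
$$\mathrm{KL}(P_g\|P)=\eta\,\mathbb E_\rho\,\varphi(\log g)+O(\eta^2). \tag{9}$$

**1. The conventional design.** Write $t=\theta x$ and take $h=e^{-t\sigma(t)}$ in (1). Since $(1-\sigma(t))e^t=\sigma(t)$,
$$\varphi\big(t(1-\sigma(t))\big)+\varphi\big(-t\sigma(t)\big)=2-(1+e^t)e^{-t\sigma(t)}=2\chi(t).$$
On the support of $\rho$ we have $|t|=|\theta|$. By (9), this instance has $J=\eta\chi(\theta)+O(\eta^2)$.

**2. The other design.** Taking $h=1$ shows that $\mathcal E(\theta;p_n,\nu)=O(\eta)$. Consider instances whose $J$ is within $\eta^2$ of this infimum. They satisfy $\mathrm{KL}(Q'\|Q)=O(\eta/\nu)\to0$. Every point has $Q$-mass at least $1/5$, so $dQ'/dQ\to1$ at each point.

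Since $P$ concentrates at zero, (1) then gives $dP'/dP\to e^{\theta x}$ at each point. As $\varphi\ge0$,
$$\mathrm{KL}(P'\|P)=\mathbb E_P\,\varphi\Big(\log\frac{dP'}{dP}\Big)\ge\eta\,\big(\mathbb E_\rho\,\varphi(\theta x)-o(1)\big).$$
Since $\pi\to1$, this proves the proposition.

**3. Sharpness.** Take the point mass $\rho$ and uniform noise. The set $K=(-\infty,R)$ satisfies the hypothesis of Theorem 3, and Step 1 of C.1 gives $\mathcal E_K=\mathcal E(R;\cdot,\cdot)$. By the proposition and the upper bound already proved, the ratio of exponents tends to $G(R)$. ∎

## Appendix D. The Ceiling

We prove Theorem 4 and the claim about the Gaussian mean.

**1. Separating the samples.** Fix a unit vector $a$ and $t\in\mathbb R$, and put $X=a\cdot S$. In (1), take $\delta=ja$ and $h=\min(1,e^{-j(X-t)})$. Then $P'\propto\min(e^{j(X-t)},1)P$.

As $j\to\infty$, the parameter leaves the bounded set $K$. The unnormalized densities of $Q'$ and $P'$ converge boundedly to $\mathbf 1_{X\le t}$ and $\mathbf 1_{X\ge t}$. Hence
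$$\mathcal E_K(p_n,\nu)\le\pi\log\frac1{P(X\ge t)}+(1-\pi)\log\frac1{Q(X\le t)} . \tag{10}$$
Let $t$ be a median of $X$ under $P$. Replacing $(a,t)$ by $(-a,-t)$ if necessary, we also have $Q(X\le t)\ge\frac12$. The right side of (10) is then at most $\log2$. Theorem 2(b) gives the statement about estimators.

**2. Reaching the ceiling.** Take any sequence $\beta_j$ with $\|\theta_j-\theta^*\|\to\infty$. Along a subsequence, $(\beta_j-\beta^*)/\|\beta_j-\beta^*\|$ converges to some $(\delta,b)\ne0$. By assumption $\delta\cdot S\ne b$ a.s., so $|\Delta_{\beta_j}|\to\infty$ a.s.

Since $\kappa(t)\to\log2$ as $|t|\to\infty$, bounded convergence gives $\mathbb E_Pe^{-\kappa(\Delta_{\beta_j})}\to\frac12$ along that subsequence. The sequence was arbitrary, so the first inequality in (8) yields $\liminf_{r\to\infty}\mathcal E_{K_r}(p_d,1)\ge\log2$.

**3. The Gaussian mean.** For $p_n\propto p_d\sqrt{1+x^2}$, both laws are symmetric and $p_n(0)<p_d(0)$. The product $P(x\ge t)\,Q(x\le t)$ equals $\frac14$ at $t=0$. Its derivative there is $(p_n(0)-p_d(0))/2\ne0$, so it exceeds $\frac14$ at some $t$. With $\pi=\frac12$, inequality (10) gives a bound strictly below $\log2$ that does not depend on $r$. ∎
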